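# A Sharp Inertia Bound for an Inertial-Like Subgradient Extragradient Method with Asymptotically Nonexpansive and Strictly Pseudocontractive Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ceng, Petruşel, Wen and Yao proposed two inertial-like methods for solving a pseudomonotone variational inequality together with the fixed point problems of an asymptotically nonexpansive mapping $T$ and a strict pseudocontraction. Their convergence theorems need four conditions on the iterates. We study the same methods, under weaker assumptions on the operators, by means of conditions on the parameters. Let $\lambda_n$ and $\eta_n$ be the effective viscosity and inertial weights, $1+\theta_n$ a Lipschitz constant of $T^n$, and $\delta$ the contraction constant. If $\eta_n-\eta_{n-1}=o(\lambda_n)$ and $\limsup(\theta_n+\frac98\eta_n)/\lambda_n<1-\delta$, then the first method converges strongly to the viscosity solution exactly when $T^nx_n-T^{n+1}x_n\to0$. An infinite-dimensional example shows that $\frac98$ cannot be decreased. If also $\lambda_{n+1}/\lambda_n\to1$ and $\eta_n/\lambda_n$ converges, then every run approaches one explicitly characterized limit periodic sequence. The second method needs no condition on the iterates and admits any vanishing inertia, provided that one of its parameter inequalities holds with a uniform margin.

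**Keywords:** inertial-like subgradient extragradient method; pseudomonotone variational inequality; asymptotically nonexpansive mapping; strictly pseudocontractive mapping; limit periodic sequence

**MSC:** 47H05; 47H09; 47H10; 47J25

## 1. Introduction

Let $H$ be a real Hilbert space, and let $P_C$ be the metric projection onto a nonempty closed convex set $C\subset H$. Given $A:H\to H$, we write $\mathrm{VI}(C,A)$ for the set of $p\in C$ such that
$$\langle Ap,x-p\rangle\ge0\quad\forall x\in C.$$
Korpelevich's extragradient method [1] approximates such a point with two projections onto $C$ per step. Censor, Gibali and Reich [2] replaced one of them by a projection onto a half-space. Thong and Hieu [3] combined this device with inertia, a line search and a fixed point constraint.

A mapping $T:H\to H$ is *asymptotically nonexpansive* [4] if $\|T^nx-T^ny\|\le(1+\theta_n)\|x-y\|$ for all $x,y,n$, where $0\le\theta_n\to0$. A mapping $S$ is a *$\zeta$-strict pseudocontraction*, with $0\le\zeta<1$, if
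$$\|Sx-Sy\|^2\le\|x-y\|^2+\zeta\|(I-S)x-(I-S)y\|^2 .$$

Ceng, Petruşel, Wen and Yao [5] gave two methods, Algorithms 1 and 2 below, for finding the point $x^*$ of $\Omega=\mathrm{Fix}(T)\cap\mathrm{Fix}(S)\cap\mathrm{VI}(C,A)$ selected by a $\delta$-contraction $f$. They take $\delta<\frac12$, and $A$ pseudomonotone, Lipschitz, and bounded and sequentially weakly continuous on $C$. Their inertial and viscosity parameters satisfy $\sigma_n=O(\alpha_n)$ and $\theta_n=o(\alpha_n)$. Assuming
$$T^nx_n-T^{n+1}x_n\to0,\tag{1}$$
they prove that $x_n\to x^*$ is equivalent to the conjunction of
$$x_n-x_{n+1}\to0,\qquad x_n-T^nx_n\to0,\qquad \sup_n\|T^nx_n-f(x_n)\|<\infty.\tag{2}$$

All four conditions concern the unknown sequence. Regularity hypotheses related to (1) go back to Schu [6], and similar conditions appear in Ceng and Shang [7]. In related inertial viscosity methods, such as [8,9], $\sigma_n$ is chosen during the run so that $\sigma_n\|x_n-x_{n-1}\|=o(\alpha_n)$. The inertial term is then negligible. In [5] the first condition in (2) has the same effect. These arguments do not decide what happens to the methods of [5] when $\sigma_n$ is prescribed and comparable to $\alpha_n$.

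We address this question. Put $\lambda_n=\alpha_n\delta_n$ and $\eta_n=(1-\beta_n)\sigma_n$, where $\beta_n,\gamma_n,\delta_n$ are the weights in the last step of the algorithms. Under the standing assumptions of Section 3, which are weaker than those of [5], we prove the following.

- If $\eta_n-\eta_{n-1}=o(\lambda_n)$ and
$$\limsup_{n\to\infty}\frac{\theta_n+\frac98\eta_n}{\lambda_n}<1-\delta,\tag{3}$$
then all of (2) can be deleted for Algorithm 1. With $2$ in place of $\frac98$, no regularity of $\eta_n$ is needed (Theorem 1).
- The constant $\frac98$ cannot be decreased, and equality cannot be allowed in (3). We show this in infinite dimension, for every $\delta\in(0,1)$ and $\alpha_n=(n+1)^{-a}$ with $0<a<1$ (Theorem 2).
- Suppose that (3) holds, $\lambda_{n+1}/\lambda_n\to1$, and $\eta_n/\lambda_n$ converges. Then we determine the asymptotic behaviour of Algorithm 1 without (1), and obtain a convergence criterion that involves only the data (Theorem 3).
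- Algorithm 2 needs neither (1) nor (2), and admits any $\sigma_n\to0$, provided that $\liminf(\gamma_n-(\gamma_n+\delta_n)\zeta)>0$ and $\limsup(1+\beta_n)\theta_n/\lambda_n<1-\delta$ (Theorem 4).

Several tools are borrowed. The treatment of $A$ follows [2,5,10,11]. The use of invariant means comes from Takahashi [12] and Shioji and Takahashi [13], and the use of positive increments in Theorem 4 comes from Alvarez and Attouch [14]. Lemma 7 rests on the differencing method of Weyl and van der Corput; see [15] for linear ergodic theorems of this kind.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence and $t_+=\max\{t,0\}$. The mapping $A$ is *pseudomonotone* if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$.

**Lemma 1.** *(i) [16] If $A$ is continuous and pseudomonotone, then $\mathrm{VI}(C,A)=\{p\in C:\langle Ax,x-p\rangle\ge0\ \forall x\in C\}$.*

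*(ii) [4,17,18] Let $U:H\to H$ have a fixed point and be asymptotically nonexpansive or strictly pseudocontractive. Then $U$ is Lipschitz and $\mathrm{Fix}(U)$ is closed and convex. Moreover, $x_k\rightharpoonup z$ and $x_k-Ux_k\to0$ imply $Uz=z$.*

*(iii) For $w\in H$, the function $\tau\mapsto\|w-P_C(w-\tau Aw)\|/\tau$ is nonincreasing on $(0,\infty)$.*

Part (iii) is also standard. If $a,a'$ are the vectors in the numerator for $\tau,\tau'$, the two projection inequalities give $\langle a/\tau-a'/\tau',a-a'\rangle\le0$. Hence $(\|a\|/\tau-\|a'\|/\tau')(\|a\|-\|a'\|)\le0$, which implies (iii).

**Lemma 2.** *Let $0<\lambda_n\to0$, $\sum\lambda_n=\infty$, $\kappa>0$ and $M,b,a_n\ge0$. If, for large $n$,*
$$a_{n+1}\le(1-\kappa\lambda_n)a_n+M\lambda_n(a_{n-1}-a_n)_++b\lambda_n,$$
*then $\limsup a_n\le2b/\kappa$.*

**Proof.** Put $L_n=a_n+\frac12(a_{n-1}-a_n)_+$. For large $n$ we have $a_{n+1}\le(1-\kappa\lambda_n)L_n+b\lambda_n$. Therefore
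$$L_{n+1}=\max\{a_{n+1},\tfrac12(a_{n+1}+a_n)\}\le(1-\tfrac\kappa2\lambda_n)L_n+b\lambda_n.$$
Subtract $2b/\kappa$ and iterate. □

**Lemma 3.** *Let $\{b_n\}$ be bounded and $r_n\ge0$. Suppose that $\limsup_k b_{n_k}\le0$ whenever $n_k\to\infty$ and $r_{n_k}\to0$. Then for each $\varepsilon>0$ there is $K$ such that $b_n\le\varepsilon+Kr_n^2$ for $n\ge K$.*

**Proof.** Otherwise there are $n_k\ge k$ with $b_{n_k}>\varepsilon+kr_{n_k}^2$. This forces $r_{n_k}\to0$, a contradiction. □

A *Banach limit* $\mathbb L$ is a positive, normalized, shift-invariant functional on $\ell^\infty$. It acts on bounded sequences in $H$ by $\langle\mathbb Lx_n,y\rangle=\mathbb L\langle x_n,y\rangle$. We put
$$\mathbb L_{q,a}x_n=\mathbb L\big(q\mathbf 1_{\{n\equiv a\ (\mathrm{mod}\ q)\}}x_n\big).$$

A sequence $\{\psi_n\}$ is *limit periodic* if it is a uniform limit of periodic sequences. This class is stable under sums, shifts and Lipschitz mappings. Approximation by periodic sequences gives three further facts:

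- The Cesàro means converge in norm, and their limit, denoted by $\operatorname{mean}\psi_n$, equals $\mathbb L\psi_n$.
- We have $\mathbb L_{j!,a}\psi_n\to\psi_a$ as $j\to\infty$.
- If $\psi_n\rightharpoonup0$, then $\psi_n=0$ for all $n$.

## 3. Main Results

The following assumptions are in force throughout.

- $T:H\to H$ is asymptotically nonexpansive with constants $\theta_n$, $S:H\to H$ is a $\zeta$-strict pseudocontraction, and $f:H\to H$ is a $\delta$-contraction with $0\le\delta<1$.
- $A:H\to H$ is pseudomonotone and uniformly continuous on bounded sets, and
$$y_k\in C,\quad y_k\rightharpoonup z,\quad Ay_k\to0\quad\Longrightarrow\quad z\in\mathrm{VI}(C,A).\tag{4}$$
- With $D=\mathrm{Fix}(S)\cap\mathrm{VI}(C,A)$, the set $\Omega=\mathrm{Fix}(T)\cap D$ is nonempty.
- The numbers $\sigma_n\in[0,1]$ and $\alpha_n,\beta_n,\gamma_n,\delta_n\in(0,1)$ satisfy:

  (i) $\sigma_n\to0$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$;

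  (ii) $\beta_n+\gamma_n+\delta_n=1$ and $(\gamma_n+\delta_n)\zeta\le\gamma_n$;

  (iii) $\liminf\beta_n>0$ and $\liminf\delta_n>0$.

Condition (4) holds if $A$ is sequentially weakly continuous on $C$. By Lemma 1(i), it also holds if $A$ is monotone. We put
$$\lambda_n=\alpha_n\delta_n,\qquad\eta_n=(1-\beta_n)\sigma_n,\qquad\theta_0=0,\qquad\Lambda=1+\sup_n\theta_n.$$

Let $x^*$ be the fixed point of the contraction $P_\Omega f$. **In all proofs we translate the data so that $x^*=0$.** Thus $0\in\Omega$ and
$$\langle f(0),p\rangle\le0\quad\forall p\in\Omega.\tag{5}$$

**Algorithm 1** ([5], Algorithm 3). Choose $x_0,x_1\in H$, $\gamma>0$ and $l,\mu\in(0,1)$. For $n\ge1$:

*Step 1.* Set $v_n=T^nx_n$, $w_n=v_n+\sigma_n(x_n-x_{n-1})$ and $y_n=P_C(w_n-\tau_nAw_n)$. Here $\tau_n$ is the largest element of $\{\gamma,\gamma l,\gamma l^2,\dots\}$ for which $\tau_n\|Aw_n-Ay_n\|\le\mu\|w_n-y_n\|$.

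*Step 2.* With $C_n=\{x:\langle w_n-\tau_nAw_n-y_n,x-y_n\rangle\le0\}$, set $u_n=P_{C_n}(w_n-\tau_nAy_n)$ and $z_n=(1-\alpha_n)u_n+\alpha_nf(x_n)$.

*Step 3.* Set $x_{n+1}=\beta_n\hat v_n+\gamma_nu_n+\delta_nSz_n$, where $\hat v_n=v_n$.

**Algorithm 2** ([5], Algorithm 4). Proceed in the same way, with $\hat v_n=T^nw_n$.

For either algorithm, define
$$g_n=\frac{\gamma_nu_n+\delta_nSz_n}{1-\beta_n},\qquad B_n=1+\|x_n\|+\|x_{n-1}\|,$$
$$r_n=\big(\|w_n-y_n\|^2+\|u_n-y_n\|^2+\|u_n-Sz_n\|^2+\|\hat v_n-g_n\|^2\big)^{1/2}.$$
Since $g_n\in[u_n,Sz_n]$ and $x_{n+1}\in[g_n,\hat v_n]$, we have
$$\operatorname{diam}\{w_n,y_n,u_n,Sz_n,\hat v_n,x_{n+1}\}\le4r_n.\tag{6}$$
Estimates below are asserted for all sufficiently large $n$.

**Lemma 4.** *The line search terminates. For either algorithm, uniformly for $p$ in a bounded subset of $D$,*
$$\begin{aligned}\|x_{n+1}-p\|^2\le{}&\beta_n\|\hat v_n-p\|^2+(1-\beta_n)\|w_n-p\|^2+2\lambda_n\langle f(x_n)-w_n,w_n-p\rangle\\&-R_n+O(\lambda_nB_nr_n+\lambda_n^2B_n^2),\end{aligned}\tag{7}$$
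*where*
$$\begin{aligned}R_n={}&(1-\beta_n)(1-\mu)(\|w_n-y_n\|^2+\|u_n-y_n\|^2)+\beta_n(1-\beta_n)\|\hat v_n-g_n\|^2\\&+\delta_n\Big(\frac{\gamma_n}{1-\beta_n}-\zeta\Big)\|u_n-Sz_n\|^2.\end{aligned}$$

**Proof.** Write $y(\tau)=P_C(w_n-\tau Aw_n)$, so that $y(\tau)\to P_Cw_n$ as $\tau\to0$. If $w_n\notin C$, the test clearly succeeds for small $\tau$. If $w_n=y(\gamma)$, it succeeds at once. In the remaining case $Aw_n-Ay(\tau)\to0$, while $\|w_n-y(\tau)\|/\tau$ stays away from zero by Lemma 1(iii). So the search terminates.

Since $p\in C\subset C_n$ and $\langle Ay_n,y_n-p\rangle\ge0$,
$$\begin{aligned}\|u_n-p\|^2&\le\|w_n-p\|^2-\|w_n-u_n\|^2+2\tau_n\langle Ay_n,y_n-u_n\rangle\\&=\|w_n-p\|^2-\|w_n-y_n\|^2-\|u_n-y_n\|^2+2\langle w_n-\tau_nAy_n-y_n,u_n-y_n\rangle\\&\le\|w_n-p\|^2-(1-\mu)(\|w_n-y_n\|^2+\|u_n-y_n\|^2).\end{aligned}\tag{8}$$
The last line uses $u_n\in C_n$ and the line search. Taking $p=0$, we see that $v_n,z_n,f(x_n)$ and all the vectors in (6) have norm $O(B_n)$. In particular, $\|z_n-u_n\|=O(\lambda_nB_n)$.

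Two applications of the identity for the squared norm of a convex combination give
$$\begin{aligned}\|x_{n+1}-p\|^2={}&\beta_n\|\hat v_n-p\|^2+\gamma_n\|u_n-p\|^2+\delta_n\|Sz_n-p\|^2\\&-\beta_n(1-\beta_n)\|\hat v_n-g_n\|^2-\frac{\gamma_n\delta_n}{1-\beta_n}\|u_n-Sz_n\|^2.\end{aligned}$$
Moreover,
$$\begin{aligned}\|Sz_n-p\|^2&\le\|z_n-p\|^2+\zeta\|z_n-Sz_n\|^2\\&=\|u_n-p\|^2+2\alpha_n\langle f(x_n)-w_n,w_n-p\rangle+\zeta\|u_n-Sz_n\|^2+O(\lambda_nB_nr_n+\lambda_n^2B_n^2).\end{aligned}$$
Together with (8), these prove (7). □

**Lemma 5.** *Let a run of either algorithm be bounded. If $r_n\to0$ and $x_{n+1}\rightharpoonup z$ along a subsequence, then $z\in D$.*

**Proof.** We work along the subsequence. By (6), $z_n\rightharpoonup z$ and $z_n-Sz_n\to0$, so $Sz=z$.

Put $\tau_n'=\min\{\gamma,\tau_n/l\}$ and $y_n'=P_C(w_n-\tau'_nAw_n)$. Lemma 1(iii) gives $\|w_n-y_n'\|\le r_n/l$. Hence $y_n'\rightharpoonup z$, $z\in C$, and $Aw_n-Ay_n'\to0$. Either $\tau_n=\gamma$ or the test fails at $\tau_n'$, so
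$$\|w_n-y_n'\|/\tau_n'\le\max\{r_n/\gamma,\ \|Aw_n-Ay_n'\|/\mu\}\to0.$$

If $\liminf\|Ay_n'\|=0$, apply (4). Otherwise fix $x\in C$. The projection inequality gives $\langle Ay_n',x-y_n'\rangle\ge-\varepsilon_n$ with $0\le\varepsilon_n\to0$. The points $x_n'=x+\varepsilon_nAy_n'/\|Ay_n'\|^2$ tend to $x$ and satisfy $\langle Ay_n',x_n'-y_n'\rangle\ge0$. By pseudomonotonicity, $\langle Ax_n',x_n'-y_n'\rangle\ge0$. In the limit $\langle Ax,x-z\rangle\ge0$, and Lemma 1(i) applies. □

**Lemma 6.** *Consider Algorithm 1 with $\theta_n+\eta_n=O(\lambda_n)$. Let $\{p_n\}\subset D$ be bounded, with $p_{n+1}=T^np_n$. Put $d_n=x_n-p_n$, $a_n=\|d_n\|^2$ and*
$$b_n=\Big\langle f(p_n)-p_{n+1}+\frac{\eta_n}{\lambda_n}(p_n-p_{n-1}),\,d_{n+1}\Big\rangle.$$
*Then, for some $c>0$,*
$$a_{n+1}\le\big(1+2\theta_n-2(1-\delta)\lambda_n\big)a_n+2\eta_n\langle d_n-d_{n-1},d_{n+1}\rangle+2\lambda_nb_n-cr_n^2+O(\lambda_n^2B_n^2).\tag{9}$$

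**Proof.** We have $\|w_n-v_n\|=O(\lambda_nB_n)$ and
$$\delta_n\|u_n-Sz_n\|\le\|u_n-g_n\|\le\|u_n-y_n\|+\|y_n-w_n\|+\|w_n-v_n\|+\|v_n-g_n\|.$$
Hence $R_n\ge2cr_n^2-O(\lambda_n^2B_n^2)$ for some $c>0$.

Use (7) with $p=p_{n+1}$, and put $d'=v_n-p_{n+1}$. Up to $O(\lambda_n^2B_n^2)$, the first three terms on its right side add up to
$$(1-2\lambda_n)\|d'\|^2+2\lambda_n\langle f(x_n)-f(p_n),d'\rangle+2\lambda_n\langle f(p_n)-p_{n+1},d'\rangle+2\eta_n\langle x_n-x_{n-1},d'\rangle.$$
In the first two terms use $\|d'\|\le(1+\theta_n)\|d_n\|$ and the contraction property. In the last two replace $d'$ by $d_{n+1}$. By (6), this costs $O(\lambda_nB_nr_n+\lambda_n^2B_n^2)$. Finally, Young's inequality bounds $O(\lambda_nB_nr_n)$ by $cr_n^2+O(\lambda_n^2B_n^2)$. □

**Theorem 1.** *Let $\{x_n\}$ be generated by Algorithm 1. Assume one of the following:*

*(a) $\eta_n-\eta_{n-1}=o(\lambda_n)$ and $\limsup(\theta_n+\frac98\eta_n)/\lambda_n<1-\delta$;*

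*(b) $\limsup(\theta_n+2\eta_n)/\lambda_n<1-\delta$;*

*(c) $\limsup\theta_n/\lambda_n<1-\delta$, $\sigma_n=O(\alpha_n)$ and $x_n-x_{n+1}\to0$.*

*Then $\{x_n\}$ is bounded, and*
$$x_n\to x^*\quad\Longleftrightarrow\quad T^nx_n-T^{n+1}x_n\to0.$$

Cases (a) and (b) involve only the parameters. Case (c) contains [5, Theorem 1].

**Proof.** We use Lemma 6 with $p_n=0$. For later use, note that case (a) of Step 1 is valid for every $\{p_n\}$ allowed in that lemma.

**Step 1.** We find $\kappa>0$, $M\ge0$ and numbers $E_n\ge a_n/2$ such that
$$E_{n+1}\le(1-2\kappa\lambda_n)E_n+M\lambda_n(E_{n-1}-E_n)_++2\lambda_nb_n-cr_n^2+o(\lambda_n)B_n^2,\tag{10}$$
with $M=0$ in case (a).

In case (a), put
$$Q_n=a_n-a_{n-1}+\langle d_n,d_{n-1}\rangle=\tfrac54a_n-\|d_{n-1}-\tfrac12d_n\|^2.$$
Expanding the square verifies the identity
$$2\langle d_n-d_{n-1},d_{n+1}\rangle=\tfrac94a_n+Q_{n+1}-Q_n-\|d_{n+1}-\tfrac12d_n+d_{n-1}\|^2.$$
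Thus (9) and (a) give, for some $\kappa>0$,
$$a_{n+1}-\eta_nQ_{n+1}\le(1-2\kappa\lambda_n)a_n-\eta_nQ_n+2\lambda_nb_n-cr_n^2+O(\lambda_n^2B_n^2).$$
Set $E_n=a_n-\eta_{n-1}Q_n$. Then $E_n\ge a_n/2$, because $Q_n\le\frac54a_n$. Since $Q_n=O(B_n^2)$ and $(1-2\kappa\lambda_n)\eta_{n-1}-\eta_n=o(\lambda_n)$, we obtain (10).

In case (b), take $E_n=a_n$. Inequality (9) first gives $a_{n+1}\le a_n+O(\lambda_nB_n^2)$. Hence
$$2\langle d_n-d_{n-1},d_{n+1}\rangle\le2a_{n+1}+a_n+a_{n-1}\le4a_n+(a_{n-1}-a_n)_++O(\lambda_nB_n^2).$$
Substitution in (9) gives (10).

In case (c), take $E_n=a_n$ again. The inertial term in (9) is then $o(\lambda_n)B_n^2$.

**Step 2.** We prove boundedness. We have $b_n=\langle f(0),x_{n+1}\rangle=O(B_n)$. So, for a constant $b$,
$$2\lambda_nb_n+o(\lambda_n)B_n^2\le\lambda_n\big(\tfrac\kappa{12}B_n^2+b\big).$$
Also $B_n^2\le3+12E_n+6(E_{n-1}-E_n)_+$. By (10) and Lemma 2, $\{E_n\}$ is bounded, and hence so is $\{x_n\}$.

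**Step 3.** Assume (1), which says that $v_n-Tv_n\to0$. Suppose that $r_n\to0$ and $x_{n+1}\rightharpoonup z$ along a subsequence. Then $v_n\rightharpoonup z$ along it, so Lemmas 1 and 5 give $z\in\Omega$.

By (5) and Lemma 3, for each $\varepsilon>0$ there is $K$ with $b_n\le\varepsilon+Kr_n^2$ eventually. The last three terms of (10) therefore add up to at most $3\varepsilon\lambda_n$ for large $n$. Lemma 2 gives $\limsup E_n\le3\varepsilon/\kappa$. Hence $x_n\to0$.

The converse follows from $\|T^nx_n-T^{n+1}x_n\|\le2\Lambda\|x_n\|$. □

The square discarded in Step 1 vanishes for a rotation through $\arccos\frac14$. We now make the iterates follow this rotation closely on infinitely many long intervals.

**Theorem 2.** *Let $0<\delta<1$, $0<a<1$ and $\alpha_n=(n+1)^{-a}$, and let $\beta_n,\gamma_n,\delta_n$ be independent of $n$. Suppose that $\eta_n/\lambda_n$ has a finite limit and that, for large $n$,*
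$$\frac98\,\frac{\eta_n}{\lambda_n}\ge1-\delta+\frac1{\log n}.\tag{11}$$
*Then there are a linear nonexpansive mapping $T$ and a $\delta$-contraction $f$ on a separable Hilbert space $H$ with the following property. For $C=H$, $A=0$, $S=I$ and $x_0=x_1=0$, the run of Algorithm 1 is bounded and satisfies (1), but is not relatively compact.*

Condition (11) holds whenever $\frac98\lim\eta_n/\lambda_n>1-\delta$, and it is compatible with equality. Also $\theta_n=0$ and $\eta_n-\eta_{n-1}=o(\lambda_n)$ here. Thus neither the constant $\frac98$ nor the strict inequality in Theorem 1(a) can be improved.

**Proof.** For these $C,A,S$ the algorithm reads
$$x_{n+1}=(1-\lambda_n)T^nx_n+\eta_n'(x_n-x_{n-1})+\lambda_nf(x_n),\qquad\eta_n'=\eta_n-\lambda_nσ_n=\eta_n+O(\lambda_n^2).\tag{12}$$

**Step 1.** We construct a coordinate from which $f$ can read the index $n$. Let $c_0=c_1=0$ and $c_{n+1}=\lambda_n+\eta_n'(c_n-c_{n-1})$. Taking differences shows that $k_n=n^{1+a}(c_n-c_{n-1})$ satisfies
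$$k_{n+1}=-a\delta_1+o(1)+o(1)k_n+o(1)k_{n-1}.$$
So $\{k_n\}$ is bounded, and then $k_n\to-a\delta_1$. Consequently $c_n\sim\lambda_n$, and $\{c_n\}$ eventually decreases with gaps of order $n^{-1-a}$.

For large $N$ it follows that $|c_n-c_N|\ge N^{-2}$ for all $n\ne N$. The function $\chi_N(t)=(1-N^2|t-c_N|)_+$ is therefore $N^2$-Lipschitz, equals $1$ at $c_N$, and vanishes at every other $c_n$.

**Step 2.** We construct one amplified coordinate. Put $\varphi=\arccos\frac14$, so that $\cos\varphi-\cos2\varphi=\frac98$. For large $N$ put
$$\xi=\varphi/N,\qquad \ell=\log N,\qquad \varrho_N=\delta-\ell^{-2}>0.$$
Define complex numbers $Z_n=Z_n^{(N)}$ by $Z_n=0$ for $n\le N$, $Z_{N+1}=\lambda_N$, and
$$Z_{n+1}=\big((1-\lambda_n)e^{in\xi}+\lambda_n\varrho_Ne^{i\varphi}\big)Z_n+\eta_n'(Z_n-Z_{n-1}),\qquad n>N.$$
By induction, $Z_n\ne0$, $|Z_{n-1}|\le2|Z_n|$ and $Z_{n+1}/Z_n=e^{in\xi}+O(\lambda_n)$ for $n>N$. Inserting the last estimate, with index $n-1$, into the recursion gives, for $n\ge N+2$,
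$$\log\Big|\frac{Z_{n+1}}{Z_n}\Big|=-\lambda_n+\lambda_n\varrho_N\cos(n\xi-\varphi)+\eta_n\big(\cos n\xi-\cos(2n-1)\xi\big)+O(\lambda_n^2).\tag{13}$$
The implied constants do not depend on $N$.

Fix $N$ and write $\eta_n=s\lambda_n+o(\lambda_n)$. By Dirichlet's test, the three cosine series with weights $\lambda_n$ converge. Summing (13) therefore shows that $Z_n\to0$. Let $M_N=\max_n|Z_n|$.

For $N+2\le n\le N+N\ell^{-2}$ we have $n\xi=\varphi+O(\ell^{-2})$. By (11), the right side of (13) is then at least
$$\lambda_n\big(1/\log n-O(\ell^{-2})\big)\ge\lambda_n/(2\ell).$$
Hence $M_N\ge\frac12\lambda_N\exp(c'N^{1-a}\ell^{-3})$ for a constant $c'>0$. In particular, $M_N$ grows faster than every power of $N$.

**Step 3.** Choose large integers $N_1<N_2<\cdots$ such that
$$N_j^4M_{N_j}^{-2}\le2^{-j}(\delta^2-\varrho_{N_j}^2),\qquad |Z_n^{(N_j)}|\le2^{-j}M_{N_j}\quad(n\ge N_{j+1}).$$
On the real Hilbert space $H=\mathbb R\oplus\ell^2(\mathbb N;\mathbb C)$, define
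$$T(t,(\omega_j))=\big(0,(e^{i\varphi/N_j}\omega_j)\big),\qquad f(t,(\omega_j))=\big(1,(\varrho_{N_j}e^{i\varphi}\omega_j+\chi_{N_j}(t)/M_{N_j})\big).$$
For $u,v\ge0$, the Cauchy–Schwarz inequality gives
$$\big(\varrho_{N_j}u+N_j^2M_{N_j}^{-1}v\big)^2\le\delta^2(u^2+2^{-j}v^2).$$
Summing over $j$ shows that $f$ is a $\delta$-contraction. Clearly $T$ is nonexpansive and $\Omega=\{0\}$.

The solution of (12) is $x_n=\big(c_n,(Z_n^{(N_j)}/M_{N_j})_j\big)$. Let $N_j\le n<N_{j+1}$. The complex coordinate with index $k$ has modulus at most $2^{-k}$ if $k<j$, has modulus at most $1$ if $k=j$, and vanishes if $k>j$. So $\{x_n\}$ is bounded.

Each coordinate tends to zero, so $x_n\rightharpoonup0$. But $\|x_n\|\ge1$ infinitely often, so the run is not relatively compact. Finally, dominated convergence gives
$$\|T^nx_n-T^{n+1}x_n\|^2\le\sum_j\frac{\varphi^2}{N_j^2}\,\frac{|Z_n^{(N_j)}|^2}{M_{N_j}^2}\to0.\qquad\square$$

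We next dispense with (1). Put $t_n=n(n-1)/2$, so that $t_{n+1}=t_n+n$, and define
$$\mathcal P=\overline{\bigcup_{q\ge1}\mathrm{Fix}(T^q)},\qquad\Gamma=\{p\in\mathcal P:T^{t_n}p\in D\ \ \forall n\ge1\}.$$
The sets $\mathrm{Fix}(T^{j!})$ are convex and increase with $j$, so $\mathcal P$ is convex. On $\mathrm{Fix}(T^q)$ we have $T=T^{1+jq}$ for all $j$. Thus $T$ is nonexpansive there and, being periodic, isometric. By continuity it is isometric on $\mathcal P$.

With the origin at $x^*$, the restriction $T|_{\mathcal P}$ preserves inner products. It therefore extends to a linear isometry $V$ of $H_0=\overline{\operatorname{span}}\,\mathcal P$. Let $V=I$ on $H_0^\perp$. The periodic vectors of $V$ are dense in $H$, so $V$ is an orthogonal operator.

It follows that $\Gamma$ is a closed convex set containing $\Omega$. Also, since $t_{n+2q}\equiv t_n\pmod q$, the sequences $\{V^{\pm t_n}\psi_n\}$ are limit periodic whenever $\{\psi_n\}$ is.

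**Lemma 7.** *Let $\{x_n\}$ be any bounded sequence, and let $\mathbb L$ be a Banach limit with $\mathbb L\|x_{n+1}-T^nx_n\|=0$. Then $\mathbb L_{q,a}x_n\in\mathcal P$ for all $q,a\ge1$.*

**Proof.** Write $\mathbf e(\xi)=e^{2\pi i\xi}$, $\rho_n=q\mathbf 1_{\{n\equiv a\ (\mathrm{mod}\ q)\}}$ and $z(h)=\mathbb L(\rho_nT^hx_n)$. Below, $M$ denotes constants that depend only on $\Lambda$ and $\sup\|x_n\|$.

**Step 1.** We attach spectral measures to the sequence. Put $X_m=T^{m-t_n}x_n$ for $t_n\le m<t_{n+1}$. This sequence is bounded, and $X_{m+1}=TX_m$ except possibly when $m+1$ is some $t_j$. For fixed $N$, put
$$\varepsilon_n=\sum_{j=n-N}^{n+2N}\|x_{j+1}-T^jx_j\|.$$
Then $\mathbb L\varepsilon_n=0$. For $k\ge0$ and indices in $[t_{n-N},t_{n+2N}]$, telescoping gives $\|X_{m+k}-T^kX_m\|\le\Lambda\varepsilon_n$. Hence
$$\|X_{m+k}-X_{m'+k}\|^2\le\|X_m-X_{m'}\|^2+M(\theta_k+\varepsilon_n).\tag{14}$$

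Let $J=J_{n,N}=[t_n,t_{n+N})\cap\mathbb Z$. Using the complexification of $H$, define a measure on $\mathbb R/\mathbb Z$ by
$$d\nu_{n,N}=|J|^{-1}\Big\|\sum_{m\in J}\mathbf e(m\xi)X_m\Big\|^2d\xi.$$
Its mass is at most $M$. For $g\ge0$, its Fourier coefficients of order $\pm g$ equal $|J|^{-1}\sum_{m,m+g\in J}\langle X_m,X_{m+g}\rangle$. Consequently
$$\Big|\int|1-\mathbf e(g\xi)|^2d\nu_{n,N}-\frac1{|J|}\sum_{m\in J}\|X_{m+g}-X_m\|^2\Big|\le\frac{Mg}{|J|}.\tag{15}$$

Define a finite measure $\nu$ by $\int\phi\,d\nu=\mathbb L\int\phi\,d\nu_{n,N}$ for continuous $\phi$. It does not depend on $N$. Indeed, each fixed Fourier coefficient of $\nu_{n,N}$ differs from that of $N^{-1}\sum_{j=0}^{N-1}\nu_{n+j,1}$ by $o(1)$ as $n\to\infty$.

**Step 2.** We compare each distance with its past and future averages. Fix $K$ and let $N=K!$. For $m\le m'$ in $J_{n,K}$, put $d=\|X_m-X_{m'}\|^2$. Let $d^+$ and $d^-$ be the integrals of $|\mathbf e(m\xi)-\mathbf e(m'\xi)|^2$ against $\nu_{n,N}$ and $\nu_{n-N,N}$, respectively.

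Apply (15) with $g=m'-m$, and compare each summand with $d$ by (14). Every index in $J_{n-N,N}$ precedes $m$, whereas at most a fraction $K/N$ of the indices in $J_{n,N}$ do. In both cases $g/|J|\le K/N+o(1)$. Also, the average of $\theta_k$ over $L$ distinct indices tends to zero as $L\to\infty$, uniformly in the choice of indices. We obtain, uniformly in $m,m'$,
$$d^+-\Theta_n\le d\le d^-+\Theta_n,\qquad 0\le\Theta_n=M(K/N+\varepsilon_n)+o(1).$$
In particular,
$$|d-d^+|\le d^--d^++3\Theta_n.\tag{16}$$

**Step 3.** We show that, for every $h\ge0$,
$$\|z(h)-z(0)\|^2\le q^2\int_{\mathbb Q/\mathbb Z}|1-\mathbf e(h\xi)|^2d\nu.\tag{17}$$
Define the continuous functions
$$W(\xi,\phi)=\frac1K\sum_{k=0}^{K-1}\mathbf e(t_k\xi+k\phi),\qquad U_K(\xi)=\max_\phi|W(\xi,\phi)|^2,$$
$$\omega_K(\xi)=\max_\phi\big||W(\xi,\phi+N\xi)|^2-|W(\xi,\phi)|^2\big|.$$
They satisfy $0\le\omega_K\le U_K\le1$. Averaging $W$ over $L$ shifts of $k$ and applying the Cauchy–Schwarz inequality gives
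$$U_K(\xi)\le\frac1{L^2}\sum_{j,j'=0}^{L-1}\Big|\frac1K\sum_{k=0}^{K-1}\mathbf e((j-j')k\xi)\Big|+O(L/K).$$
For irrational $\xi$ this yields $\limsup_KU_K(\xi)\le1/L$ for every $L$, so $U_K(\xi)\to0$. For rational $\xi$, we have $\omega_K(\xi)=0$ once $K!\,\xi\in\mathbb Z$. Thus $\omega_K\to0$ everywhere.

For large $n$, write
$$Y_n=\frac1K\sum_{k=0}^{K-1}\rho_{n+k}(X_{t_{n+k}+h}-X_{t_{n+k}})=\sum_{i=1}^{2K}c_iX_{m_i}.$$
Here $m_i\in J_{n,K}$, $\sum c_i=0$, $|c_i|\le q/K$ and $\mathbb LY_n=z(h)-z(0)$. Let $d_{ij},d_{ij}^\pm$ be the quantities of Step 2 for the pair $m_i,m_j$. Since $\sum c_i=0$,
$$\|Y_n\|^2=-\frac12\sum_{i,j} c_ic_jd_{ij},\qquad\int\Big|\sum_i c_i\mathbf e(m_i\xi)\Big|^2d\nu_{n,N}=-\frac12\sum_{i,j} c_ic_jd^+_{ij}.$$
We have $t_{n+k}=t_n+t_k+nk$ and $\rho_n=\sum_{j=0}^{q-1}\mathbf e(j(n-a)/q)$. So the last integrand is at most $q^2|1-\mathbf e(h\xi)|^2U_K(\xi)$. By (16),
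$$q^{-2}\|Y_n\|^2\le\int|1-\mathbf e(h\xi)|^2U_K\,d\nu_{n,N}+\int\Phi_n\,d\nu_{n-N,N}-\int\Phi_n\,d\nu_{n,N}+6\Theta_n,$$
where
$$\Phi_n(\xi)=\frac1{2K^2}\sum_{i,j}|\mathbf e(m_i\xi)-\mathbf e(m_j\xi)|^2=4-|1+\mathbf e(h\xi)|^2|W(\xi,n\xi)|^2.$$
Apply $\mathbb L$, shifting $n$ by $N$ in the second integral. Since $|\Phi_{n+N}-\Phi_n|\le4\omega_K$, we get
$$q^{-2}\|z(h)-z(0)\|^2\le\int\big(|1-\mathbf e(h\xi)|^2U_K+4\omega_K\big)d\nu+\frac{6MK}{K!}.$$
Letting $K\to\infty$ proves (17) by dominated convergence.

**Step 4.** Let $Q=j!$ and $\bar z=\mathbb L_i\,z(iQ)$, where the subscript indicates the variable. By (17),
$$\|\bar z-z(0)\|^2\le4q^2\,\nu\{\xi\in\mathbb Q/\mathbb Z:Q\xi\ne0\}.$$
The right side tends to zero as $j\to\infty$. So it suffices to show that $T^Q\bar z=\bar z$.

The function $G(y)=\mathbb L_i\mathbb L_n(\rho_n\|T^{iQ}x_n-y\|^2)$ satisfies $G(y)=G(\bar z)+\|y-\bar z\|^2$. Shift invariance in $i$ gives $G(T^{kQ}\bar z)\le(1+\theta_{kQ})^2G(\bar z)$. Hence $T^{kQ}\bar z\to\bar z$ as $k\to\infty$, and continuity of $T^Q$ finishes the proof. □

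Keep the origin at $x^*$, and let $\Pi$ be the orthogonal projection onto $\ker(V+I)$. For $0\le s<1-\delta$, the mapping
$$F(p)=\operatorname{mean}V^{-t_{n+1}}f(V^{t_n}p)+s\Pi p$$
is a $(\delta+s)$-contraction. Let $p^*\in\Gamma$ be the unique solution of
$$p^*=P_\Gamma F(p^*).\tag{18}$$

**Theorem 3.** *Suppose that $\lambda_{n+1}/\lambda_n\to1$, $\eta_n/\lambda_n\to s$ and $\limsup\theta_n/\lambda_n+\frac98s<1-\delta$. Then every run of Algorithm 1 satisfies*
$$\|x_n-T^{n(n-1)/2}p^*\|\to0,$$
*and is in particular relatively compact. Moreover, the following are equivalent:*

*(i) $x_n\to x^*$;*

*(ii) at least one of $x_n-x_{n+1}$, $x_n-T^nx_n$ and $T^nx_n-T^{n+1}x_n$ tends weakly to zero;*

*(iii) $\operatorname{mean}\langle f(x^*)-x^*,T^{t_n}p-x^*\rangle\le0$ for every $p\in\Gamma$.*

Condition (iii) depends neither on the starting points nor on the parameter sequences.

**Proof.** Case (a) of Theorem 1 applies, so $\{x_n\}$ and $\{r_n\}$ are bounded. Use (10) with $p_n=V^{t_n}p^*$. It becomes
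$$E_{n+1}\le(1-2\kappa\lambda_n)E_n+2\lambda_nb_n-cr_n^2+o(\lambda_n).\tag{19}$$
In Steps 1 and 2, fix a Banach limit with $\mathbb Lr_n^2=0$. By (6), $\mathbb L\|x_{n+1}-T^nx_n\|=0$.

**Step 1.** We find $\bar p\in\Gamma$ such that
$$\mathbb L\langle x_n-V^{t_n}\bar p,\psi_n\rangle=0\quad\text{for every limit periodic }\{\psi_n\}.\tag{20}$$
For $p\in\mathcal P$, the numbers $k_n=\|x_n-V^{t_n}p\|$ satisfy
$$k_{n+1}\le(1+\theta_n)k_n+\|x_{n+1}-T^nx_n\|.$$
So $\mathbb L(k_{n+1}-k_n)_+=0$. Shift invariance then gives $\mathbb L|k_{n+1}-k_n|=0$.

Put $\bar x_n=V^{-t_n}x_n$. Applying the last conclusion to $p$ and to $0$, and polarizing, we get $\mathbb L|\langle\bar x_{n+1}-\bar x_n,p\rangle|=0$. By linearity and density this holds for all $p\in H_0$. Hence, for such $p$, $\mathbb L_{q,a}\langle\bar x_n,p\rangle$ does not depend on $a$ and equals $\langle\bar p,p\rangle$, where $\bar p=P_{H_0}\mathbb L\bar x_n$.

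It follows that $\mathbb L\langle\bar x_n-\bar p,\psi_n\rangle=0$ for periodic, and hence for limit periodic, sequences in $H_0$. Replacing $\psi_n$ by $V^{-t_n}\psi_n$ proves (20) for sequences in $H_0$. For sequences in $H_0^\perp$, (20) follows from Lemma 7 and periodic approximation. Thus (20) holds in general.

To see that $\bar p\in\Gamma$, let $z=\mathbb L_{q,a}x_n$. For each $\varepsilon>0$, Lemmas 3 and 5 give $K$ such that eventually
$$\langle z-P_Dz,x_n-P_Dz\rangle\le\varepsilon+Kr_{n-1}^2.$$
Applying $\mathbb L_{q,a}$ yields $\|z-P_Dz\|^2\le\varepsilon$, so $z\in D$. By (20) and Lemma 7, $\mathbb L_{q,a}V^{t_n}\bar p=z\in\mathcal P\cap D$. Letting $q=j!\to\infty$ gives $V^{t_a}\bar p\in\mathcal P\cap D$ for every $a$. Since $t_1=0$, we conclude that $\bar p\in\Gamma$.

**Step 2.** We show that $\mathbb Lb_n\le0$. Put $\psi_n=f(p_n)-p_{n+1}+s(p_n-p_{n-1})$. The mean ergodic theorem, applied to $V^{-1}$ and $V^{-2}$, gives
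$$\operatorname{mean}V^{-t_{n+1}}(p_n-p_{n-1})=\operatorname{mean}(V^{-n}-V^{1-2n})p^*=\Pi p^*.$$
By (20) and (18),
$$\mathbb Lb_n=\mathbb L\langle\psi_n,V^{t_{n+1}}(\bar p-p^*)\rangle=\langle F(p^*)-p^*,\bar p-p^*\rangle\le0.$$

**Step 3.** We show that $E_n\to0$. Given $\varepsilon>0$, there is an integer $K$ such that
$$\frac1K\sum_{k=0}^{K-1}(b_{n+k}-Kr_{n+k}^2)\le\varepsilon\quad\forall n\ge K.$$
Otherwise choose a violating interval for each $K$. A weak* cluster point of the corresponding averaging functionals would be a Banach limit with $\mathbb Lr_n^2=0$ and $\mathbb Lb_n\ge\varepsilon$, contrary to Step 2.

Put
$$h_n=h+\sum_{k=0}^{K-1}\frac{K-1-k}K(b_{n+k}-Kr_{n+k}^2),$$
where the constant $h$ makes this bounded sequence nonnegative. Then $b_n\le\varepsilon+Kr_n^2+h_n-h_{n+1}$. By (19) and $\lambda_{n+1}/\lambda_n\to1$, the numbers $E_n'=E_n+2\lambda_nh_n$ eventually satisfy
$$E'_{n+1}\le(1-2\kappa\lambda_n)E_n'+3\varepsilon\lambda_n.$$
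Lemma 2 gives $\limsup E_n\le3\varepsilon/\kappa$. Hence $x_n-p_n\to0$.

**Step 4.** We prove the equivalences. Since $\|p_n\|=\|p^*\|$, statement (i) means that $p^*=0$. By (18), this says that $\langle F(0),p\rangle\le0$ on $\Gamma$, which is (iii). Clearly (i) implies (ii).

If (ii) holds, one of the limit periodic sequences $p_n-p_{n+1}$ and $(I-V)p_{n+1}$ is weakly null, and so vanishes identically. In either case $Vp^*=p^*$, so $p^*\in\Omega$. For $p\in\Omega$, (18) now gives
$$\langle f(p^*)-p^*,p-p^*\rangle=\langle F(p^*)-p^*,p-p^*\rangle\le0.$$
Therefore $p^*=x^*$, and (i) holds. □

We turn to Algorithm 2. Its extra application of $T^n$ removes the restriction on $\sigma_n/\alpha_n$.

**Theorem 4.** *Suppose that*
$$\liminf_{n\to\infty}\big(\gamma_n-(\gamma_n+\delta_n)\zeta\big)>0,\qquad\limsup_{n\to\infty}\frac{(1+\beta_n)\theta_n}{\lambda_n}<1-\delta.\tag{21}$$
*Then every run of Algorithm 2 converges strongly to $x^*$.*

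**Proof.** Put $a_n=\|x_n\|^2$, $\Delta_n=\|x_n-x_{n-1}\|$, $J_n=(a_n-a_{n-1})_+$ and $b_n=\langle f(0),x_{n+1}\rangle$.

**Step 1.** We show that
$$\Delta_{n+1}+\|x_{n+1}-Tx_{n+1}\|+\|v_n-x_n\|=O(r_n+r_{n-1}+\sigma_n\Delta_n).\tag{22}$$
Write $\approx$ for equality up to an error of this order. Every power of $T$ is $\Lambda$-Lipschitz, and so preserves this relation. By (6),
$$x_{n+1}\approx T^nx_n,\qquad x_{n+1}\approx T^nx_{n+1},\qquad x_n\approx T^{n-1}x_n.$$
We deduce in turn that
$$Tx_n\approx T^nx_n\approx x_{n+1},\qquad Tx_{n+1}\approx T^n(Tx_n)\approx T^nx_{n+1}\approx x_{n+1},$$
$$x_n\approx T^{n-2}(Tx_n)\approx T^{n-2}x_{n+1}\approx T^{n-2}(T^2x_{n+1})\approx x_{n+1}.$$
This proves (22).

**Step 2.** We derive a recursion. By (21), $R_n\ge2cr_n^2$ for some $c>0$. Use (7) with $p=0$, together with $\|\hat v_n\|\le(1+\theta_n)\|w_n\|$ and $2\langle f(x_n)-f(0),w_n\rangle\le\delta(a_n+\|w_n\|^2)$. With (6) and Young's inequality, this gives
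$$a_{n+1}\le\big(1+2\beta_n\theta_n-(2-\delta)\lambda_n\big)\|w_n\|^2+\delta\lambda_na_n+2\lambda_nb_n-cr_n^2+O(\lambda_n^2B_n^2).$$
Since $2\langle x_n,x_n-x_{n-1}\rangle=a_n-a_{n-1}+\Delta_n^2$, we also have
$$\|w_n\|^2\le(1+\theta_n)^2a_n+\sigma_nJ_n+2\sigma_n(\Delta_n^2+\Delta_n\|v_n-x_n\|).$$
Now use (21), (22), $\sigma_n\to0$ and $B_n^2=O(1+a_n+\Delta_n^2)$. For some $\kappa>0$,
$$a_{n+1}\le(1-2\kappa\lambda_n)a_n+\tfrac14J_n+2\lambda_nb_n-cr_n^2+o(1)(r_n^2+r_{n-1}^2+\Delta_n^2)+o(\lambda_n).\tag{23}$$

**Step 3.** Suppose that $b,K>0$ satisfy, for large $n$,
$$2b_n\le b+\kappa a_n+K(r_n^2+r_{n-1}^2+\Delta_n^2).\tag{24}$$
We show that $\limsup a_n\le6b/\kappa$. By (22), choose $c'>0$ with $c'\Delta_{n+1}^2\le\frac c8(r_n^2+r_{n-1}^2+\sigma_n^2\Delta_n^2)$. Put $h_n=\frac c2r_{n-1}^2+c'\Delta_n^2$. Then (23) and (24) give
$$a_{n+1}+h_{n+1}\le(1-\kappa\lambda_n)a_n+\tfrac14J_n+\tfrac12h_n+2b\lambda_n.$$
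In particular, $J_{n+1}\le\frac14J_n+\frac12h_n+2b\lambda_n$. So $L_n=a_n+h_n+\frac12J_n$ satisfies
$$L_{n+1}\le(1-\kappa\lambda_n)a_n+\tfrac34(h_n+\tfrac12J_n)+3b\lambda_n\le(1-\kappa\lambda_n)L_n+3b\lambda_n.$$
Lemma 2 proves the assertion.

**Step 4.** Since $b_n=O(1+\|x_n\|+\Delta_n)$, inequality (24) holds for some $b$. Thus the run is bounded.

Along any subsequence on which $r_n^2+r_{n-1}^2\to0$, (22) and Lemmas 1 and 5 place every weak cluster point of $x_{n+1}$ in $\Omega$. By (5) and Lemma 3, (24) holds for every $b>0$ with a suitable $K$. Hence $a_n\to0$. □

We finish with three examples.

**Example 1.** Take the constants used in the example of [5], namely $\delta=\frac14$ and $(\beta_n,\gamma_n,\delta_n)=(\frac13,\frac16,\frac12)$. Let $\alpha_n=(n+1)^{-a}$ with $0<a<1$, let $\theta_n=o(\alpha_n)$, and let $\sigma_n=k\alpha_n$ with $0\le k\le1$. Then (3) reads $k<\frac12$.

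For $k<\frac12$, Theorem 1 shows that (1) alone implies strong convergence of Algorithm 1. For $k>\frac12$, Theorem 2 gives a bounded divergent run that satisfies (1) and all the standing assumptions of [5]. We make no optimality claim for $a=1$, for the constant $2$ in Theorem 1(b), or for the coefficient of $\theta_n$ in (3).

**Example 2.** Let $C=H=\mathbb C$, $A=0$, $S=I$, $f\equiv1$ and $Tx=\omega x$ with $\omega=e^{2\pi i/3}$. Use the parameters of Example 1 with $k<\frac12$. Here $x^*=0$, $\Gamma=H$ and $p^*=(2+\bar\omega)/3$. By Theorem 3, every run of Algorithm 1 satisfies $|x_n|\to1/\sqrt3$, so (1) is not automatic. By Theorem 4, every run of Algorithm 2 converges to $0$.

**Example 3.** The first condition in (21) cannot be omitted. Let $C=H=\mathbb R$, $A=0$, $T=-I$, $f\equiv-1$ and $Sx=2|x|-x$. Then $\Omega=\{0\}$, and $S$ is a $\frac12$-strict pseudocontraction because $(I+S)/2$ is nonexpansive. Take $\beta_n=\gamma_n=\delta_n=\frac13$, $\sigma_n=0$ and $\alpha_n=1/(n+1)$.

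Since $Sx=\max\{x,-3x\}$, Algorithm 2 gives
$$x_{n+1}\ge(1-\tfrac13\alpha_n)x_n-\tfrac13\alpha_n\quad(n\text{ even}),\qquad x_{n+1}\ge(1-\alpha_n)x_n+\alpha_n\quad(n\text{ odd}).$$
If $x_n\to0$, then $x_{n+2}-x_n\ge(\frac23-o(1))\alpha_n$. Summing over even $n$ gives a contradiction.

## References

1. Korpelevich, G.M. The extragradient method for finding saddle points and other problems. *Ekon. Mat. Metod.* **1976**, *12*, 747–756.
2. Censor, Y.; Gibali, A.; Reich, S. The subgradient extragradient method for solving variational inequalities in Hilbert space. *J. Optim. Theory Appl.* **2011**, *148*, 318–335.
3. Thong, D.V.; Hieu, D.V. Inertial subgradient extragradient algorithms with line-search process for solving variational inequality problems and fixed point problems. *Numer. Algorithms* **2019**, *80*, 1283–1307.
4. Goebel, K.; Kirk, W.A. A fixed point theorem for asymptotically nonexpansive mappings. *Proc. Amer. Math. Soc.* **1972**, *35*, 171–174.
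5. Ceng, L.C.; Petruşel, A.; Wen, C.F.; Yao, J.C. Inertial-like subgradient extragradient methods for variational inequalities and fixed points of asymptotically nonexpansive and strictly pseudocontractive mappings. *Mathematics* **2019**, *7*, 860.
6. Schu, J. Approximation of fixed points of asymptotically nonexpansive mappings. *Proc. Amer. Math. Soc.* **1991**, *112*, 143–151.
7. Ceng, L.C.; Shang, M. Hybrid inertial subgradient extragradient methods for variational inequalities and fixed point problems involving asymptotically nonexpansive mappings. *Optimization* **2021**, *70*, 715–740.
8. Tan, B.; Liu, L.; Qin, X. Strong convergence of inertial extragradient algorithms for solving variational inequalities and fixed point problems. arXiv:2007.02746.
9. Tan, B.; Qin, X. Strong convergence of an inertial Tseng's extragradient algorithm for pseudomonotone variational inequalities with applications to optimal control problems. arXiv:2007.11761.
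10. Vuong, P.T. On the weak convergence of the extragradient method for solving pseudo-monotone variational inequalities. *J. Optim. Theory Appl.* **2018**, *176*, 399–409.
11. Cai, G.; Dong, Q.L.; Peng, Y. Strong convergence theorems for solving variational inequality problems with pseudo-monotone and non-Lipschitz operators. *J. Optim. Theory Appl.* **2021**, *188*, 447–472.
12. Takahashi, W. A nonlinear ergodic theorem for an amenable semigroup of nonexpansive mappings in a Hilbert space. *Proc. Amer. Math. Soc.* **1981**, *81*, 253–256.
13. Shioji, N.; Takahashi, W. Strong convergence of approximated sequences for nonexpansive mappings in Banach spaces. *Proc. Amer. Math. Soc.* **1997**, *125*, 3641–3645.
14. Alvarez, F.; Attouch, H. An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. *Set-Valued Anal.* **2001**, *9*, 3–11.
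15. Eisner, T.; Müller, V. Power bounded operators and the mean ergodic theorem for subsequences. arXiv:2001.05804.
16. Cottle, R.W.; Yao, J.C. Pseudo-monotone complementarity problems in Hilbert space. *J. Optim. Theory Appl.* **1992**, *75*, 281–295.
17. Marino, G.; Xu, H.K. Weak and strong convergence theorems for strict pseudo-contractions in Hilbert spaces. *J. Math. Anal. Appl.* **2007**, *329*, 336–346.
18. Ceng, L.C.; Xu, H.K.; Yao, J.C. The viscosity approximation method for asymptotically nonexpansive mappings in Banach spaces. *Nonlinear Anal.* **2008**, *69*, 1402–1412.
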